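# A Short Proof that the 2-Heterogeneous Minimum Spanning Forest Problem is NP-Hard

Claude

*Autonomous unpublished manuscript*

*Abstract*—Zhang and Sun proved that the 2-heterogeneous minimum spanning forest problem is NP-hard, even on complete graphs where both cost functions satisfy the triangle inequality. We give a simpler proof by a single reduction from 3-SAT, with one node per variable and no costs other than 1 and 2. The triangle inequality and the consistency of the truth assignment then hold automatically. The reduction extends to every fixed number q ≥ 2 of trees.

## I. INTRODUCTION

The heterogeneous minimum spanning forest problem (HMSF) asks for disjoint rooted trees that cover the nodes of a graph at least total cost, where each tree has its own cost function. It arose in the work of Yadlapalli et al. on routing heterogeneous vehicles [1], [2]. Zhang and Sun [3] proved that the case of two trees is NP-hard. Their reduction from 3-SAT has two nodes per variable, four types of edges and three scales of costs. Its analysis takes two counting arguments. The graph is then completed by shortest paths, and its costs are modified to obtain the triangle inequality.

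This paper proves the same theorem in one step. From [3] we keep the roots that stand for true and false, and the node for each clause. We make two changes. First, a variable is a single node, whose value is the tree that contains it. The sign of a literal is recorded by which cost function makes its edge cheap, so there is no consistency condition to enforce. Second, all costs are 1 or 2, so the graph can be complete and metric from the start. The only result used is the NP-completeness of 3-SAT.

Costs 1 and 2 are a standard device, familiar from the traveling salesman problem [4] and the Steiner tree problem [5]. Reading an assignment from a partition into two connected parts is also a known idea, used by van 't Hof, Paulusma and Woeginger [6] for unweighted graphs. Another route is suggested by Bae and Rathinam [7], who observed for tours that a second cost function can encode the penalties of a prize-collecting problem. For forests that route would rest on the hardness of the Steiner tree problem, which is not needed here.

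## II. NOTATION

A *2-heterogeneous graph* is an undirected graph $G=(V,E)$ with two non-negative integer cost functions $w_1,w_2$ on $E$. It is *metric* if it is complete and $w_h(a,c)\le w_h(a,b)+w_h(b,c)$ for each $h$ and all distinct nodes $a,b,c$.

Given distinct roots $r_1,r_2$, a *spanning forest* $F$ is a pair of node-disjoint trees $T_1\ni r_1$ and $T_2\ni r_2$ that together cover $V$. A tree may consist of its root alone. Every spanning forest has exactly $|V|-2$ edges. An edge $e$ of $T_h$ costs $w_h(e)$, and the cost of $F$ is the total cost of its edges.

The problem *2-HMSF* is to find a spanning forest of minimum cost. Its *decision form* asks whether some spanning forest costs at most a given integer $k$. The problem *$q$-HMSF* is defined in the same way, with $q$ cost functions, $q$ roots and $q$ trees.

The problem *3-SAT* asks whether a conjunction of clauses, each a disjunction of three literals, has a satisfying assignment. It is NP-complete [4].

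## III. PROOF

Let $\varphi$ be an instance of 3-SAT with variables $x_1,\dots,x_n$ and clauses $C_1,\dots,C_m$. Let $G$ be the complete graph on the nodes

$$t,\ f,\ x_1,\dots,x_n,\ C_1,\dots,C_m,$$

with roots $r_1=t$ and $r_2=f$. Define two sets of edges:

$$E_1=\{(t,x_i):1\le i\le n\}\cup\{(x_i,C_j): x_i\text{ is a literal of }C_j\},$$

$$E_2=\{(f,x_i):1\le i\le n\}\cup\{(x_i,C_j): \neg x_i\text{ is a literal of }C_j\}.$$

For $h=1,2$ put

$$w_h(e)=\begin{cases}1&\text{if }e\in E_h,\\ 2&\text{otherwise.}\end{cases}\tag{1}$$

The graph $G$ is metric because $2\le 1+1$. Fig. 1 shows a spanning forest for a small formula.

```
T1:          t ── x1 ── C1

T2:    x3 ── f ── x2 ── C2
```

Figure 1. A forest of cost $n+m=5$ for $C_1=x_1\vee x_2\vee\neg x_3$ and $C_2=\neg x_1\vee\neg x_2\vee x_3$. It represents the assignment in which only $x_1$ is true.

**Lemma 1**: The formula $\varphi$ is satisfiable if and only if $G$ has a spanning forest of cost at most $n+m$.

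**Proof**: (necessity) Take a satisfying assignment. Join each true variable to $t$ and each false variable to $f$. Then attach each clause, as a leaf, to one variable whose value satisfies it. This gives a spanning forest in which $T_1$ uses only edges of $E_1$ and $T_2$ only edges of $E_2$. Each of its $n+m$ edges costs 1.

(sufficiency) Take a spanning forest of cost at most $n+m$. It has $n+m$ edges, so each costs 1. That is, $T_h$ uses only edges of $E_h$. Set the variables in $T_1$ true and those in $T_2$ false.

A clause $C_j$ is not a root, so it has a neighbor in its own tree. If that tree is $T_1$, the definition of $E_1$ shows that the neighbor is a variable $x_i$ which is a literal of $C_j$, and $x_i$ is true. If the tree is $T_2$, the neighbor is a variable $x_i$ such that $\neg x_i$ is a literal of $C_j$, and $x_i$ is false. In both cases $C_j$ is satisfied. □

The graph $G$ can be built from $\varphi$ in polynomial time, so Lemma 1 proves the theorem.

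**Theorem 1**: 2-HMSF is NP-hard, even on metric graphs in which every cost is 1 or 2.

These instances belong to all three classes treated in [3]: general graphs, complete graphs, and complete graphs with the triangle inequality. The remaining conclusions of [3] follow as well.

**Corollary 1**: For every fixed $q\ge2$, the decision form of $q$-HMSF is NP-complete, and it remains so on metric graphs in which every cost is 1 or 2.

**Proof**: A forest and its cost can be checked in polynomial time, so the problem is in NP. For hardness, enlarge $G$ to a complete graph with additional roots $r_3,\dots,r_q$. Put $E_3=\dots=E_q=\emptyset$ and define all $q$ cost functions by (1). A spanning forest still has $n+m$ edges. If it costs at most $n+m$, then $T_3,\dots,T_q$ have no edges, so $T_1$ and $T_2$ form a spanning forest of $G$ of the same cost. Conversely, the new roots can be added to any spanning forest of $G$ as one-node trees at no cost. Hence Lemma 1 holds for the enlarged graph too. □

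## IV. CONCLUSION

The two cost functions of 2-HMSF can stand for the two signs of a literal, and its two trees for the two truth values. This gives the theorem of Zhang and Sun without variable gadgets, scaled costs or metric completion. It also shows that the problem is hard with the costs 1 and 2 alone.
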